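# Relative entropy of the periodogram: A sharp threshold for the Itakura–Saito law of non-Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint law of all periodogram ordinates of a linear process whose innovation is a non-Gaussian signal in Gaussian noise. Under an explicit tail condition, met at every signal-to-noise ratio by binary and uniform signals, this law undergoes a sharp transition. Below a strictly positive threshold, its relative entropy with respect to Whittle's model with spectrum $\Psi$ equals the record length times the Itakura–Saito distance, up to a bounded term. The whole periodogram is then mutually contiguous with that of a Gaussian process, and the likelihood ratio is found in closed form. Above the threshold, the relative entropy rate is strictly larger than the Itakura–Saito distance, and the two laws are asymptotically singular. The threshold does not depend on the shaping filter. Both regimes occur for binary signals.

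## I. Introduction

The Itakura–Saito distance is among the oldest criteria for fitting a spectrum to data. Ferrante, Masiero and Pavon [1] made it the basis of the RER estimator, a multivariate version of the THREE method [2]. They supported this choice by proving that, for Gaussian processes, the distance is the relative entropy rate in the spectral domain as well as in the time domain. Its statistical counterpart is Whittle's model [3], in which the periodogram ordinates are independent exponential variables. For Gaussian data, Whittle's approximation is contiguous to the true law [4] and asymptotically equivalent to it in Le Cam's sense [5].

These criteria are routinely applied to non-Gaussian data, where such justifications break down. A non-Gaussian white noise has positive relative entropy rate with respect to the Gaussian one, although the spectra coincide. Contiguity fails as well, a recognized obstacle in Bayesian spectral analysis [6]. A periodogram-based estimator, however, never sees the Fourier phases. The relevant question is how much non-Gaussianity remains once they are discarded.

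Known limit theorems treat finitely many ordinates or particular functionals, such as the empirical distribution [7], the maximum [8] and additive statistics [9]. In phase retrieval, Elser and Eisebitt [10] gave nonrigorous evidence of a transition for binary signals observed through noisy Fourier intensities. Transitions for random sensing matrices are analyzed in [11]. We know of no earlier determination of the likelihood ratio of the entire periodogram of a non-Gaussian process.

Two things are proved here. First, there is a nontrivial regime in which the periodogram retains only a bounded amount of relative entropy, out of an amount proportional to the record length. What remains is carried by two statistics: the total power and a sum over resonant triples of frequencies. Second, this description holds all the way up to the point where the Itakura–Saito distance ceases to be the relative entropy rate. There is no intermediate phase.

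The main new tool is a bound on the Laguerre coefficients of the likelihood ratio up to a degree proportional to the record length. Several other ingredients have precedents. Hermite expansions of the $\chi^2$ distance and our tail condition appear in [12]. Low-degree likelihood ratios are surveyed in [13], and total variation consequences are drawn from them in other models in [14]. Our expansion in connected graphs is in the spirit of [15]. As in [16], the threshold may depend on the size of the problem.

Section II recalls some Gaussian analysis. Section III formulates the problem and states the main theorem. Section IV proves the coefficient bound, and Section V derives an entropy gap from it. Section VI identifies the likelihood ratio, and Section VII completes the proof. Two technical lemmata are proved in the Appendix.

## II. Background on relative entropy and Gaussian analysis

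Relative entropy is denoted by $\mathbb D$. For scalar spectra, the distance of [1] is
$$d_{RER}(\Phi,\Psi)=\frac1{4\pi}\int_{-\pi}^{\pi}\Big(\frac\Phi\Psi-\log\frac\Phi\Psi-1\Big)d\vartheta. \tag{1}$$
Two sequences of laws are *mutually contiguous* if the same sequences of events have vanishing probability under both. The record length $N$ is always large. Constants $C,c>0$ do not depend on $N$, and $O(N^{-\infty})$ means $O(N^{-a})$ for every $a$.

The following facts may be found in [17]. Let $\gamma_\tau=\mathcal N(0,(1+\tau)I)$ on a Euclidean space, and let $\|\cdot\|_p$ be the norm of $L^p(\gamma_0)$. Let $\Pi_j$ project onto Hermite polynomials of degree $j$, and put $T_r=\sum_jr^j\Pi_j$. If a vector $\mathsf x$ has density $Z$ with respect to $\gamma_0$, and $\zeta\sim\gamma_0$ is independent of it, then $r\mathsf x+\sqrt{1-r^2}\zeta$ has density $T_rZ$. Polynomials of degree at most $j$ satisfy
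$$\|f\|_p\le(p-1)^{j/2}\|f\|_2\quad(p\ge2),\qquad \|f\|_2\le3^j\|f\|_1. \tag{2}$$

The *Fock norm* $\|F\|_{\mathcal F}$ of an entire function is its $L^2$ norm for the standard complex Gaussian measure. Monomials $z^\nu$ are orthogonal, with squared norm $\nu!$. Write $z\cdot z'$ for the bilinear product, $\Delta$ for the Laplacian, and $(P,F)=P(\partial)F(0)$. If $F(z)=\mathbb Ee^{z\cdot\mathsf x-z\cdot z/2}$, then for polynomials $f,P$,
$$\begin{gathered}\mathbb Ef(\mathsf x)=(e^{\Delta/2}f,F),\qquad (e^{\tau\Delta/2}P,F)=(P,e^{\tau z\cdot z/2}F),\\ \big\|(e^{(1+\tau)\Delta/2}f)(\sqrt{1+\tau}\,\cdot)\big\|_{\mathcal F}=\|f\|_{L^2(\gamma_\tau)}.\end{gathered} \tag{3}$$

**Theorem 2.1 (Epperson [18]).** *Let $1<p<\infty$. In every dimension, $T_z$ is a contraction of $L^p(\gamma_0)$ for $z$ in the lens $|p-2|\,|\mathrm{Im}\,z|<\sqrt{p-1}\,(1-|z|^2)$.*

The next lemma is a dual form of an argument of Mendel and Naor [19].

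**Lemma 2.1.** *For $1<p<\infty$ and $0<r<1$, there are real linear combinations $M_d$ of $\Pi_0,\dots,\Pi_d$ such that $\|T_r-M_d\|_{p\to p}\le Ce^{-cd}$. Coefficients and constants do not depend on the dimension.*

*Proof.* Map the unit disc conformally onto the lens by $u\mapsto z(u)$, with $z(0)=0$ and $z'(0)>0$. The function $u\mapsto T_{z(u)}f$ is holomorphic and bounded by $\|f\|_p$. Its $j$th Taylor coefficient is a real combination of $\Pi_0f,\dots,\Pi_jf$. Truncate the series at order $d$ and evaluate it at $z^{-1}(r)$. ∎

**Theorem 2.2 ([20]).** *Let $\Lambda$ be a function of independent variables $e_t$, and let $\Lambda^{(t)}$ be its value after resampling $e_t$. Put $V^+=\sum_t\mathbb E[(\Lambda-\Lambda^{(t)})_+^2\mid e]$. Then $\mathrm{Var}\,\Lambda\le\mathbb EV^+$, and $\mathbb E(\Lambda-\mathbb E\Lambda)_+^{2q}\le C_q\mathbb E(V^+)^q$ for $q\ge1$.*

**Theorem 2.3 (fourth moment theorem [21]).** *Let $X_N,Y_N$ lie in the ranges of $\Pi_i,\Pi_j$, with $i\ne j$ fixed. Suppose they have unit variance and fourth moments tending to $3$. Then they converge to independent standard Gaussians. All contractions of their kernels tend to zero, except the full contraction of a kernel with itself.*

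By the product formula for multiple Wiener integrals, in this situation
$$\Pi_{ai+bj}(X_N^aY_N^b)=\mathrm{He}_a(X_N)\,\mathrm{He}_b(Y_N)+o_{L^2}(1), \tag{4}$$
where $\mathrm{He}_a$ are the monic Hermite polynomials.

## III. The periodogram and the Itakura–Saito distance

Let $x_t$ be real i.i.d. variables with mean zero and variance one, such that
$$\mathbb Ee^{ux_t}\le e^{\sigma^2u^2/2},\qquad u\in\mathbb R.$$
No density is required. Put $\bar\rho=1$ if $\sigma^2\le2$, and $\bar\rho=(\sigma^2-1)^{-1/2}$ otherwise. Symmetric binary signals have $\sigma=1$, as do uniform laws on an interval or an arithmetic progression.

Let $\zeta$ be an independent standard Gaussian white noise. For $0<\rho<\bar\rho$, consider
$$e_t=\rho x_t+s\zeta_t,\quad s=\sqrt{1-\rho^2},\qquad y_t=\sum_{j\in\mathbb Z}W_je_{t-j}. \tag{5}$$
We assume that the $W_j$ are real, that $\sum|j||W_j|<\infty$, and that $W(\vartheta)=\sum W_je^{-\mathrm ij\vartheta}$ has no zeros. The spectrum of $y$ is $\Phi=|W|^2$. The cumulants of $e_t$ are denoted by $\kappa_j$. Note that $\kappa_4>-2$.

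Let $\vartheta_k=2\pi k/N$ and $n=\lfloor(N-1)/2\rfloor$. The *periodogram* is
$$I_k=|\hat y_k|^2,\qquad \hat y_k=N^{-1/2}\sum_{t=1}^Ny_te^{-\mathrm i\vartheta_kt},\qquad 1\le k\le n.$$
Call its law $P_N$. Under *Whittle's law* $Q_N^\Psi$, the $I_k$ are independent exponentials with means $\Psi(\vartheta_k)$. Since $\mathbb EI_k=\Phi(\vartheta_k)+O(1/N)$, a Riemann sum gives, for every positive Lipschitz spectrum $\Psi$,
$$\mathbb D(P_N\|Q_N^\Psi)=N\,d_{RER}(\Phi,\Psi)+\mathbb D(P_N\|Q_N^\Phi)+O(1). \tag{6}$$

**Problem 1.** *Determine the size of the excess term $\mathbb D(P_N\|Q_N^\Phi)$, and the form of $dP_N/dQ_N^\Phi$.*

When $W=1$, write $\mu_\rho$ for $P_N$ and $Q$ for $Q_N^\Phi$. Define
$$D_N(\rho)=\mathbb D(\mu_\rho\|Q),\qquad \rho_N=\sup\{\rho\in[0,\bar\rho):D_N(\rho)\le N^{2/3}\}. \tag{7}$$
Thus $\rho_N$ depends only on $N$, $\sigma$ and the law of $x_t$.

Let $J_k=I_k/\Phi(\vartheta_k)$. Let $\mathcal T$ be the family of three-element sets $\{j,k,l\}\subset\{1,\dots,n\}$ with $j\pm k\pm l\equiv0\pmod N$ for some choice of signs. Then $|\mathcal T|\sim N^2/12$. Put
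$$X=\frac1{\sqrt n}\sum_k(J_k-1),\qquad Y=\frac1{\sqrt{|\mathcal T|}}\sum_{\{j,k,l\}\in\mathcal T}(J_j-1)(J_k-1)(J_l-1). \tag{8}$$

**Theorem 3.1.** *We have $\liminf\rho_N>0$. Fix $\rho\in(0,\bar\rho)$, $\varepsilon>0$ and the filter $W$.*

1. *Along any sequence of $N$ with $\rho\le\rho_N-\varepsilon$, the laws $P_N$ and $Q_N^\Phi$ are mutually contiguous. Moreover,*
$$\log\frac{dP_N}{dQ_N^\Phi}=\frac{\kappa_4X^2}{2(2+\kappa_4)}-\frac12\log\Big(1+\frac{\kappa_4}2\Big)+\frac{\kappa_3^2}{\sqrt{12}}Y-\frac{\kappa_3^4}{24}+o_P(1), \tag{9}$$
$$\mathbb D(P_N\|Q_N^\Phi)\longrightarrow\frac{\kappa_4}4-\frac12\log\Big(1+\frac{\kappa_4}2\Big)+\frac{\kappa_3^4}{24}. \tag{10}$$
*In particular, $\mathbb D(P_N\|Q_N^\Psi)=N\,d_{RER}(\Phi,\Psi)+O(1)$.*

2. *Along any sequence of $N$ with $\rho\ge\rho_N+\varepsilon$, there are events with $P_N(\mathcal A_N)\to1$ and $Q_N^\Phi(\mathcal A_N)\le e^{-cN}$. In particular,*
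$$\liminf N^{-1}\mathbb D(P_N\|Q_N^\Psi)>d_{RER}(\Phi,\Psi).$$

3. *If $x_t$ is discrete with entropy $H_0<\infty$, then $\limsup\rho_N^2\le1-e^{1-4H_0}/(4\pi)$.*

For symmetric binary signals, $\bar\rho=1$ and $\limsup\rho_N^2<0.987$. Both regimes therefore occur.

**Remark 3.1.** For Gaussian $x$ we have $\rho_N=1$, and the limit (10) is zero. Hence, below the threshold, any statement about the periodogram that holds with probability tending to one for the Gaussian process with spectrum $\Phi$ also holds for $y$. This covers convergence rates in probability of THREE and RER estimates whose state covariance is computed from the periodogram, for any size and tuning of the filter bank. It also covers contraction rates of Whittle posteriors.

**Remark 3.2.** If $\kappa_3=0$, the leading term of (9) depends only on $\sum J_k$. Under Whittle's law this sum is independent of the direction of $(I_k)$. Below the threshold, the whole normalized periodogram $(I_k/\sum_jI_j)_k$ therefore has the same law as for Gaussian data, up to $o(1)$ in total variation.

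## IV. Laguerre coefficients up to linear degree

Write $z(t)$ for the coordinates of $z\in\mathbb C^N$, and put $\varphi_k(t)=N^{-1/2}e^{\mathrm i\vartheta_kt}$. Let $\mathcal E_k$ be the complex span of $\varphi_k$ and $\varphi_{-k}$, and let $z_k$ be the projection of $z$ onto it. Put $\mathcal E_A=\bigoplus_{k\in A}\mathcal E_k$ and $\mathcal E=\mathcal E_{\{1,\dots,n\}}$.

Functions of the periodogram are identified with the functions on $\mathcal E\cap\mathbb R^N$ that are *invariant* under changes of the Fourier phases. Then $Q$ corresponds to $\gamma_0$, and $\Pi_j$, $T_r$ preserve invariance. The density $Z_\rho=d\mu_\rho/dQ$ is that of the projection of $(e_1,\dots,e_N)$ after its phases are randomized. We have $Z_{r\rho}=T_rZ_\rho$, so $D_N$ is nondecreasing.

Let $\Delta_k=\partial_{\varphi_k}\partial_{\varphi_{-k}}$ and $\Delta^\nu=\prod_k\Delta_k^{\nu_k}$. Expanding the exponential in $F(z)=\mathbb Ee^{z\cdot\mathsf x-z\cdot z/2}$ gives
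$$\frac{\Delta^\nu F(0)}{\nu!}=\mathbb E\prod_k(-1)^{\nu_k}L_{\nu_k}(|\hat{\mathsf x}_k|^2), \tag{11}$$
where the Laguerre polynomials $L_j$ are orthonormal for the exponential law.

For $\mathsf x=(e_1,\dots,e_N)$, we have $F(z)=\prod_t\psi(z(t))$, where $\psi(a)=\mathbb Ee^{a\rho x_1-\rho^2a^2/2}$. The tail assumption gives $|\psi(a)|\le\exp(\rho^2|a|^2/(2\bar\rho^2))$ on $\mathbb C$.

**Theorem 4.1.** *Let $\psi$ be entire, with $|\psi(a)|\le e^{\theta|a|^2/2}$ for some $\theta<1$. Suppose $\log\psi(a)=\kappa_3a^3/6+\kappa_4a^4/24+O(a^5)$ near zero, with $\kappa_3,\kappa_4$ real. Put*
$$\Theta(z)=\frac{\kappa_4(z\cdot z)^2}{8N},\qquad \tilde F(z)=e^{-\Theta(z)}\prod_t\psi(z(t)).$$
*Then there are $\alpha,C>0$ such that*
$$\sum_{|\nu|\le\alpha N}\big|\Delta^\nu\tilde F(0)/\nu!\big|^2\le C. \tag{12}$$

The proof removes one frequency at a time. Only upper bounds on moduli are propagated, and Cauchy's formula converts them into bounds on derivatives. The factor $e^{-\Theta}$ cancels the one second-order term that is common to all frequencies.

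### A. A majorant

Gradients and Hessians refer to the real inner product $\langle z,z'\rangle=\mathrm{Re}(\bar z\cdot z')$. Define
$$\Gamma(z)=\sum_t\frac{|z(t)|^4}{1+|z(t)|^2},\qquad\text{so that}\qquad |z|^4\le\Gamma(z)(N+|z|^2) \tag{13}$$
by the Cauchy–Schwarz inequality.

Fix $\theta<\theta_1<\theta_2<1$, and $\epsilon\in(0,1)$ with $(1+\epsilon)\theta_2<1$. Let $\omega:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For small $r_0$, choose a smooth $b$ vanishing on $[0,r_0^2]$, with $0\le b''\le\theta_1$ and $b''=\theta_1$ on $[2r_0^2,\infty)$. Set
$$V_0(a)=\omega(|a|/r_0)\log|\psi(a)|+b(|a|).$$
For $|a|\ge r_0$ we have $b(|a|)\ge\theta|a|^2/2$. Hence $V_0\ge\log|\psi|$ everywhere, with equality near zero. The Hessian of $V_0$ has norm at most $\theta_1+O(r_0)$. Now put
$$V(z)=\sum_tV_0(z(t))-\omega\Big(\frac{|z|^2}{4c_1N}\Big)\mathrm{Re}\,\Theta(z),\qquad U_\lambda=V+\lambda\Gamma,\quad0\le\lambda\le\beta.$$
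The second term of $V$ has Hessian $O(c_1)$. Taking $r_0,c_1,\beta$ small and using (13), we get
$$\nabla^2U_\lambda\preceq\theta_2I,\qquad|\nabla U_\lambda|^2\le C\Gamma,\qquad|\tilde F|\le e^V\ \text{ on }\ \{|z|^2\le4c_1N\}. \tag{14}$$

From now on $r_0$ and $c_1$ are fixed. The constants $\beta$, $c_0$, $\alpha$ will be chosen small, in this order. The constants $C$ in the estimates below do not depend on these three.

### B. Removing one frequency

**Lemma 4.1.** *There are $C_0,\epsilon_1>0$, depending only on $\epsilon$, with the following property. Let $D$ be large, $\eta\ge1/D$ and $g\in\mathbb C^2$. Let $\mathbf f$ be an entire function of $h=(\xi,\xi')$ with values in a finite-dimensional Hilbert space. Suppose that, for $|h|^2\le8D$,*
$$\log\|\mathbf f(h)\|\le\langle g,h\rangle+\min\{\epsilon_1\varsigma,\ \eta\varsigma+\eta^2\varsigma^2\},\qquad\varsigma=|h|^2+|g|^2.$$
*Then*
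$$\frac12\log\sum_{j\le D}\Big\|\frac{(\partial_\xi\partial_{\xi'})^j\mathbf f(0)}{j!}\Big\|^2\le\min\Big\{C_0|g|^4,\ \frac{1+\epsilon/2}2|g|^2\Big\}+C_0\eta^2. \tag{15}$$

The proof is in the Appendix. To absorb the first term on the right, define
$$\chi(g)=\int_0^{|g|}(|g|-u)\min\{Mu^2,1+\epsilon\}\,du.$$
This function is convex, and $\nabla^2\chi(g)\preceq\min\{M|g|^2,1+\epsilon\}I$. By scaling,
$$\chi(g)\ge\min\{cM|g|^4,\ (1+\epsilon/2)|g|^2/2\}.$$
Fix $M$ so large that $\chi$ dominates the minimum in (15). The Legendre transform $\chi^*$ is strongly convex with modulus $(1+\epsilon)^{-1}>\theta_2$.

For $w\in\mathcal E_{A^c}$, consider the Hopf–Lax transform
$$B_A^\lambda(w)=\max_{v\in\mathcal E_A}\Big[U_\lambda(w+v)-\sum_{j\in A}\chi^*(v_j)\Big]. \tag{16}$$
The objective is strongly concave. Clearly $B_A^\lambda(w)\ge U_\lambda(w)$, and $B_A^\lambda(0)=0$ by (14).

**Lemma 4.2.** *Let $|A|=m\ge1$, $w\in\mathcal E_{A^c}$ and $\Gamma(w)\le c_0N$. Let $v$ attain the maximum in (16). Put $z=w+v$, $g=\nabla U_\lambda(z)$ and $\delta=\Gamma(z)/N$. There is $k\in A$ such that, for $h\in\mathcal E_k$ with $|h|^2\le c_0N$,*
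$$B^\lambda_{A\setminus k}(w+h)\le B_A^\lambda(w)-\chi(g_k)+\langle g_k,h\rangle+\min\{Cc_0^{1/4}\varsigma,\ \eta\varsigma+\eta^2\varsigma^2\}. \tag{17}$$
*Here $\varsigma=|h|^2+|g_k|^2$ and*
$$\eta^2=C\Big[(\beta^2+\mathbf 1_{m\le\beta^2N})\,\delta+\frac1{N^2}\sum_j|w_j|^4+\frac1{\beta N}+\frac1{\beta^2m^2}\Big]. \tag{18}$$

This lemma is also proved in the Appendix.

### C. Proof of Theorem 4.1

Let $D=\lfloor\alpha N\rfloor$ and
$$\mathcal N_A(w)^2=\sum_{\nu\in\mathbb N^A,\ |\nu|\le D}\big|\Delta^\nu\tilde F(w)/\nu!\big|^2.$$
Let $C_1=C_0C$, with $C$ from (18). Starting from $\lambda_0=\beta/2$ and $K_0=0$, define
$$\lambda_m=\lambda_{m-1}+\frac{C_1}N(\beta^2+\mathbf 1_{m\le\beta^2N}),\qquad K_m=K_{m-1}+C_1\Big(\frac1{\beta N}+\frac1{\beta^2m^2}+\frac{C_0}N\Big).$$
For small $\beta$, we have $\lambda_n\le\beta/2+2C_1\beta^2\le\beta$. Also, $K_n$ is bounded in $N$.

We prove by induction on $m=|A|$ that, for $w\in\mathcal E_{A^c}$ with $|w|^2\le c_1N$,
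$$\log\mathcal N_A(w)\le B_A^{\lambda_m}(w)+\frac{C_1m}{N^2}\sum_j|w_j|^4+K_m. \tag{19}$$
The case $m=0$ follows from (14). The case $m=n$, $w=0$ is (12).

*Case 1: $\Gamma(w)>c_0N$.* Let $G_d$ be the homogeneous part of degree $d$ of $v\mapsto\tilde F(w+v)$ on $\mathcal E_A$. Polar coordinates and Cauchy's inequality give
$$\mathcal N_A(w)^2\le\sum_{d\le2D}\|G_d\|_{\mathcal F}^2\le\sum_{d\le2D}\Big(\frac{N+d}{\alpha N}\Big)^d\sup_{|v|^2\le\alpha N}e^{2V(w+v)}.$$
By (14),
$$\log\mathcal N_A(w)\le V(w)+C\sqrt{\alpha N\Gamma(w)}+CN\alpha\log(1/\alpha).$$
For small $\alpha$ this is at most $V(w)+\beta\Gamma(w)/2$, which proves (19).

*Case 2: $\Gamma(w)\le c_0N$.* Apply Lemma 4.2 with $\lambda=\lambda_{m-1}$ to obtain $k$. For $h=\xi\varphi_k+\xi'\varphi_{-k}$, let $\mathbf f(h)$ be the vector with entries $\Delta^\nu\tilde F(w+h)/\nu!$, where $\nu\in\mathbb N^{A\setminus k}$ and $|\nu|\le D$. Then
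$$\|\mathbf f(h)\|=\mathcal N_{A\setminus k}(w+h),\qquad\mathcal N_A(w)^2\le\sum_{j\le D}\|\Delta_k^j\mathbf f(0)/j!\|^2.$$

By (13), $|w|^2\le2\sqrt{c_0}N$. Thus the induction hypothesis applies at $w+h$ whenever $|h|^2\le8D$. Combine it with (17). The quartic term in (19) contributes an additional $C_1|h|^4/N$ at most. After division by a constant, $\mathbf f$ therefore satisfies the hypothesis of Lemma 4.1 with $\eta^2+C_1/N$ in place of $\eta^2$, provided that $Cc_0^{1/4}+C_1c_0\le\epsilon_1$.

The minimum in (15) is absorbed by $-\chi(g_k)$. We obtain
$$\log\mathcal N_A(w)\le B_A^{\lambda_{m-1}}(w)+\frac{C_1(m-1)}{N^2}\sum_j|w_j|^4+K_{m-1}+C_0\Big(\eta^2+\frac{C_1}N\Big).$$
Using the same $v$ in (16) shows that
$$B_A^{\lambda_m}(w)\ge B_A^{\lambda_{m-1}}(w)+(\lambda_m-\lambda_{m-1})N\delta.$$
Substituting (18) now gives (19). ∎

## V. An entropy gap

We first remove the factor $e^{-\Theta}$.

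**Proposition 5.1.** *For each $\rho<\bar\rho$ there are $\alpha,C>0$ and $p<\infty$ such that*
$$\mathbb E_{\mu_\rho}|f|\le C\|f\|_p$$
*for every real invariant polynomial $f$ of degree at most $\alpha N$.*

*Proof.* Apply Theorem 4.1 to $\psi(a_0\,\cdot)$, with $a_0>1$ close to one. By Cauchy–Schwarz,
$$|(P,\tilde F)|\le C\|P(\cdot/a_0)\|_{\mathcal F}$$
for invariant $P$ of degree at most $2\alpha N$. Put $R(\tau)=(e^{(1+\tau)\Delta/2}f^2,\tilde F)$. By (3) and Hölder's inequality, there is $\tau_0>0$ such that, for $|\tau|\le\tau_0$ and $p\ge8$,
$$|R(\tau)|\le C\|f^2\|_{L^2(\gamma_\tau)}\le C\|f\|_p^2\,e^{CN\tau^2/p}.$$
The function $R$ is a polynomial of degree at most $\alpha N$. Chebyshev's growth inequality therefore gives, for all real $\tau$,
$$|R(\tau)|\le C\|f\|_p^2\exp\{(C/p+\alpha/\tau_0^2)N\tau^2\}.$$
Let $\tau\sim\mathcal N(0,|\kappa_4|/N)$.

If $\kappa_4\ge0$, then $F=\tilde F\,\mathbb Ee^{\tau z\cdot z/2}$. Taking $p$ large and decreasing $\alpha$, we get $\mathbb E_{\mu_\rho}f^2=\mathbb ER(\tau)\le C\|f\|_p^2$.

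If $\kappa_4<0$, then $\tilde F=F\,\mathbb Ee^{\tau z\cdot z/2}$. Hence the polynomial $S(\tau)=(e^{(1+\tau)\Delta/2}f^2,F)$ has mean $R(0)$. For $\tau>-s^2$, it is the expectation of $f^2$ when the noise variance in (5) is changed to $s^2+\tau$. In particular, it is nonnegative there. By (2),
$$\mathbb E[|S|;\,\tau\le-s^2]\le3^{\alpha N}e^{-cN}\,\mathbb E|S|\le\tfrac14\mathbb E|S|$$
for small $\alpha$. Thus $\mathbb E|S|\le2R(0)$, and some $|\tau|\le N^{-1/2}$ satisfies $S(\tau)\le C\|f\|_p^2$. Such a change of noise variance has bounded $\chi^2$ divergence. Cauchy–Schwarz completes the proof. ∎

Proposition 5.1 holds on both sides of the threshold. Even when $\mu_\rho$ and $Q$ are asymptotically singular, a polynomial of degree at most $\alpha N$ that is bounded in $L^p(Q)$ remains bounded in $\mu_\rho$-probability.

**Lemma 5.1.** *Under $\mu_\rho$, the variance of $\log Z_\rho$ is $O(N\log N)$. For every $c>0$,*
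$$\mu_\rho\{\log Z_\rho>D_N(\rho)+cN\}=O(N^{-\infty}).$$

*Proof.* Let $\mathsf m$ be the projection of $\rho(x_1,\dots,x_N)$ onto $\mathcal E$, with randomized phases. Up to a constant,
$$\log Z_\rho(u)=\Lambda(u)-\frac{\rho^2|u|^2}{2s^2},\qquad\Lambda(u)=\log\mathbb E\exp\frac{2u\cdot\mathsf m-|\mathsf m|^2}{2s^2}.$$
At the projection $u$ of $(e_t)$, the quantity $|u|^2$ is $\sum e_t^2$ minus at most two subexponential terms. Its fluctuations are $O(\sqrt N)$ in every $L^q$.

The function $\Lambda$ is convex and invariant, and $s^2\nabla\Lambda$ is the posterior mean of $\mathsf m$ given $\mathsf m$ plus noise. Hence $|\nabla\Lambda(u)|=O(\sqrt N)$ in every $L^q$. Convexity gives
$$V^+\le|\nabla\Lambda(u)|^2\max_t(1+e_t^2),$$
which is $O(N\log N)$ in every $L^q$. Apply Theorem 2.2. ∎

**Theorem 5.1.** *Let $0<\rho<\rho'<\bar\rho$. There are $c,C>0$ such that, whenever $D_N(\rho')\le cN$,*
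$$\mu_\rho(\mathcal A)\le C\,Q(\mathcal A)^c+O(N^{-\infty}) \tag{20}$$
*uniformly over all events $\mathcal A$.*

*Proof.* Take $\alpha,p$ from Proposition 5.1 at $\rho'$. Let $r=\rho/\rho'$ and $f=M_{\lfloor\alpha N\rfloor}\mathbf 1_{\mathcal A}$. By Lemma 2.1, for some $0<c\le1/p$,
$$\|T_r\mathbf 1_{\mathcal A}-f\|_p\le Ce^{-3cN}Q(\mathcal A)^{1/p}.$$
Since $0\le T_r\mathbf 1_{\mathcal A}\le1$,
$$\mu_\rho(\mathcal A)=\mathbb E_{\mu_{\rho'}}T_r\mathbf 1_{\mathcal A}\le\mathbb E_{\mu_{\rho'}}|f|+e^{2cN}\|T_r\mathbf 1_{\mathcal A}-f\|_1+\mu_{\rho'}\{Z_{\rho'}>e^{2cN}\}.$$
The first two terms are at most $CQ(\mathcal A)^{1/p}$. Lemma 5.1 bounds the third. ∎

## VI. On the likelihood ratio of the filtered process

### A. The effect of the filter

Let $H$ be the $N\times\infty$ matrix such that $He$ has Fourier coefficients $\hat y_k/W(\vartheta_k)$ for all $k$ modulo $N$. Its periodogram is $(J_k)$. Let $H^\circ$ select the coordinates $1,\dots,N$.

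The matrices of ordinary and circular filtering differ by a matrix whose entries have total absolute sum at most $2\sum|j||W_j|$. Since $\Phi$ is bounded above and below,
$$\|H-H^\circ\|_{HS}\le C,\qquad\|(H-H^\circ)^\top\varphi_k\|_{\ell^1}\le CN^{-1/2},\qquad cI\preceq HH^\top\preceq CI. \tag{21}$$

For fixed $r\le1$ close to one, define
$$e^{(r)}=r^{-1}(\rho Hx+\zeta'),\qquad\zeta'\sim\mathcal N\big(0,\ s^2HH^\top-(1-r^2)I\big),$$
with $\zeta'$ independent of $x$. Let $P^{(r)}$ be the law of its periodogram, and $Z^{(r)}=dP^{(r)}/dQ$. Then $P^{(1)}$ is the law of $(J_k)$, and $Z^{(1)}=T_rZ^{(r)}$.

**Lemma 6.1.** *For every event, $P^{(r)}(\mathcal A)\le C\mu_{\rho/r}(\mathcal A)^c$.*

*Proof.* Condition on $x$. Both $e^{(r)}$ and the white noise (5) with parameter $\rho/r$ are then Gaussian. Their covariances are uniformly well conditioned, and differ by a bounded amount in Hilbert–Schmidt norm. Their means differ by $(\rho/r)(H-H^\circ)x$.

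For small $u>0$, the moment of order $1+u$ of the conditional likelihood ratio is therefore at most
$$\exp\{Cu(1+|(H-H^\circ)x|^2)\}.$$
By (21) and subgaussianity, this has bounded expectation when $u$ is small. Apply Hölder's inequality. ∎

### B. Coefficients of fixed degree

**Lemma 6.2.** *Under $Q$, the pair $(X,Y)$ converges to two independent standard Gaussians. For fixed $j$,*
$$\Pi_jZ^{(r)}=r^{-j}\sum_{4a+6b=j}\frac{(\kappa_4/4)^a(\kappa_3^2/\sqrt{12})^b}{a!\,b!}\,\mathrm{He}_{2a}(X)\,\mathrm{He}_b(Y)+o_{L^2}(1). \tag{22}$$

*Proof.* The variables $X,Y$ have unit variance and lie in the ranges of $\Pi_2,\Pi_6$. Clearly $\mathbb EX^4\to3$.

The fourth cumulant of $Y$ involves connected families of four triples that cover each of their points at least twice. Such a family has at most six points. Since two points lie in at most two triples, there are $O(N^3)$ such families. Hence $\mathbb EY^4\to3$, and Theorem 2.3 applies.

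Now let $F(z)=\mathbb E\exp(z\cdot e^{(r)}-z\cdot z/2)$. By (21), for fixed $i\ge2$,
$$\partial_{\varphi_{k_1}}\cdots\partial_{\varphi_{k_i}}\log F(0)=\mathbf 1_{i\ge3}\,r^{-i}\kappa_iN^{1-i/2}\,\mathbf 1_{k_1+\dots+k_i\equiv0}+O(N^{-i/2}). \tag{23}$$
Consider the formal series
$$\mathcal G(u)=\sum_\nu u^\nu\,\Delta^\nu F(0)/\nu!,$$
whose coefficients are the Laguerre coefficients (11). By the moment–cumulant formula, $\log\mathcal G$ is a sum over connected multigraphs. Each edge carries a variable $u_k$, and its two ends carry the frequencies $k$ and $-k$. Each vertex contributes a factor (23).

Split each vertex factor into its main term and its error. Consider a graph with $E$ edges and $V$ main vertices. Each labeling has weight $O(N^{V-E})$. We measure polynomials by the $\ell^2$ norm of their coefficients.

If the graph has an error vertex, the $V$ congruences determine the labels of $V$ edges of a spanning forest. The squared norm is then $O(N^{V-E})$. This tends to zero because $2E\ge3V+2$.

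Otherwise, the congruences determine $V-1$ labels, and the squared norm is $O(N^{V-E+1})$. Since $2E\ge3V$, only three graphs can survive:

- One vertex with two loops. It contributes $r^{-4}\kappa_4(\sum u_k)^2/(2N)$.
- Two vertices joined by three edges. They contribute $r^{-6}\kappa_3^2N^{-1}\sum_{\mathcal T}u_ju_ku_l$, up to $O(N)$ monomials with a repeated index, whose norm tends to zero.
- Two loops joined by a bridge. This vanishes, since the bridge would need frequency zero.

Let $\mathsf X,\mathsf Y$ be the polynomials (8) with $u_k$ in place of $J_k-1$. In each fixed degree, $\mathcal G$ agrees up to $o(1)$ with
$$\exp\Big(\frac{\kappa_4}{4r^4}\mathsf X^2+\frac{\kappa_3^2}{\sqrt{12}\,r^6}\mathsf Y\Big).$$
Monomials containing a given variable carry a fraction $O(1/N)$ of the squared norm of $\mathsf X$ or $\mathsf Y$. Hence monomials with a repeated variable are negligible in $\mathsf X^{2a}\mathsf Y^b$. On the remaining monomials, the substitution $u_k=J_k-1$ gives $\Pi_{4a+6b}(X^{2a}Y^b)$ up to $o_{L^2}(1)$. Now (4) yields (22). ∎

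By the method of moments, (22) implies that under $P^{(1)}$,
$$(X,Y)\ \Longrightarrow\ \mathcal N(0,1+\kappa_4/2)\otimes\mathcal N(\kappa_3^2/\sqrt{12},1). \tag{24}$$
Let $\ell$ be the density of this law with respect to the standard Gaussian law on $\mathbb R^2$. The explicit part of (9) is $\log\ell(X,Y)$.

**Proposition 6.1.** *Suppose that (20) holds with $P^{(r)}$ in place of $\mu_\rho$, for some $r<1$. Then $Z^{(1)}-\ell(X,Y)\to0$ in $Q$-probability.*

*Proof.* Since $Q\{Z^{(r)}>u\}\le1/u$, we have
$$P^{(r)}\{Z^{(r)}>u\}\le Cu^{-c}+O(N^{-\infty}). \tag{25}$$
Thus $Z'=Z^{(r)}\mathbf 1_{Z^{(r)}\le N}$ is bounded in $L^{1+c/2}$, and $\|Z^{(r)}-Z'\|_1\to0$.

Let $f$ be an invariant polynomial of fixed degree with $\|f\|_2=1$. By (2) and (22), $\mathbb E_{P^{(r)}}f^2\le C$. Cauchy–Schwarz then gives $\|\Pi_j(Z^{(r)}-Z')\|_2\to0$ for each $j$.

Apply Lemma 2.1 to $Z'$ in $L^{1+c/2}$, and use (22). We obtain polynomials $p_d$ in two variables, independent of $N$, such that
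$$\limsup_N\|Z^{(1)}-p_d(X,Y)\|_1\le Ce^{-c'd}.$$
Consequently, $(p_d)$ is a Cauchy sequence in $L^1$ of the standard Gaussian law on $\mathbb R^2$. Its limit is the density of the limit law of $(X,Y)$ under $P^{(1)}$. By (24), this density is $\ell$. Since $\ell$ is continuous, the claim follows by letting $N$ and then $d$ tend to infinity. ∎

## VII. The threshold for the relative entropy rate

We can now prove Theorem 3.1.

*Positivity of the threshold.* Fix $0<\rho_0<\bar\rho$. By Proposition 5.1 and (2),
$$\|\Pi_jZ_{\rho_0}\|_2\le C^{j+1}\qquad(j\le\alpha N).$$
The same bound holds for $j>\alpha N$, with a larger $C$, because
$$\|Z_{\rho_0}\|_2\le\|F\|_{\mathcal F}\le(1-\rho_0^2/\bar\rho^2)^{-N/2}.$$
For small fixed $r$, it follows that $D_N(r\rho_0)\le\log\|T_rZ_{\rho_0}\|_2^2\le C$. Hence $\liminf\rho_N\ge r\rho_0$.

*Part 1.* Put $\rho'=\rho+\varepsilon/2$, so that $D_N(\rho')\le N^{2/3}$. By Theorem 5.1 and Lemma 6.1, inequality (20) holds for $P^{(1)}$, and for $P^{(r)}$ with $r<1$ close to one.

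For $P^{(1)}$, this inequality gives contiguity with respect to $Q$. Proposition 6.1 gives (9). Since $\log\ell(X,Y)$ is tight under $Q$, the reverse contiguity follows.

To prove (10), we check that $\log Z^{(1)}$ is uniformly integrable under $P^{(1)}$. The Gaussian component gives $\log Z^{(1)}(u)\le CN+|u|^2/2$. Thus its positive part has second moment $O(N^2)$, and (25) with $r=1$ makes that part uniformly integrable. For the negative part, $P^{(1)}\{\log Z^{(1)}<-u\}\le e^{-u}$. Therefore the relative entropy converges to the mean of $\log\ell$ under the law (24), which is (10).

*Part 2.* Put $\rho''=\rho-\varepsilon/2$, so that $D_N(\rho'')>N^{2/3}$. By Lemma 5.1, the event $\{\log Z_{\rho''}>N^{2/3}/2\}$ has probability tending to one under $\mu_{\rho''}$. Its probability under $Q$ tends to zero.

The conclusion of Theorem 5.1 therefore fails for the pair $\rho''<\rho$. Hence $D_N(\rho)>cN$.

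By Lemma 5.1 again, $\mathcal A_N=\{\log Z_\rho>cN/2\}$ satisfies $\mu_\rho(\mathcal A_N)\to1$ and $Q(\mathcal A_N)\le e^{-cN/2}$. Lemma 6.1, applied to the complement, gives $P^{(1)}(\mathcal A_N)\to1$. By data processing,
$$\mathbb D(P_N\|Q_N^\Phi)\ge(1-o(1))\,cN/2-\log2.$$
The claim follows from (6).

*Part 3.* Let $R_k=|\hat e_k|$, and let $h$ denote differential entropy. Under $Q$, each $R_k$ has density $2ue^{-u^2}$. Since $\mathbb ER_k^2=1$, Jensen's inequality gives
$$D_N(\rho)\ge-h(R)+n(1-\log2).$$
Given $x$, the variance of $R_k$ is at most $s^2/2$, by the Gaussian Poincaré inequality. Hence
$$h(R)\le NH_0+\tfrac n2\log(\pi es^2).$$
It follows that
$$D_N(\rho)\ge\frac n2\log\frac{e}{4\pi s^2}-NH_0.$$
This grows linearly when $s^2<e^{1-4H_0}/(4\pi)$. ∎

## VIII. Conclusion

The interpretation of the Itakura–Saito distance as a spectral relative entropy rate extends beyond Gaussian processes once the Fourier phases are discarded. For the processes considered here, it holds up to a sharp threshold and fails above it. Below the threshold, Whittle's likelihood for the entire periodogram is correct up to an explicit factor that is bounded in probability.

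Some questions remain open. We have not computed $\rho_N$ or proved that it converges, and we make no claim at the threshold itself. The theorem concerns scalar processes with a Gaussian component. When $\sigma^2>2$, it covers only $\rho<\bar\rho$, so a transition beyond that range would not be detected.

## Appendix

*Proof of Lemma 4.1.* We may assume $\eta\le\epsilon_1\le1/50$, since lowering $\eta$ to $\epsilon_1$ does not change the hypothesis. Put
$$\mathbf c_j=(\partial_\xi\partial_{\xi'})^j\mathbf f(0)/j!,\qquad a=|g|^2+\eta.$$

Suppose first that $|g|^2\le1/50$. Then $\|\mathbf c_0\|^2\le1+Ca^2$. For $1\le j\le D$, apply Cauchy's inequality on $|\xi|=|\xi'|=u$, with $u^2=\max\{1/a,4j\}$:
$$\|\mathbf c_j\|\le j!\,u^{-2j}\sup\|\mathbf f\|.$$
If $4j\le1/a$, the supremum is at most $e^{14}$, and so $\|\mathbf c_j\|\le Ca4^{-j}$. Otherwise, the logarithm of the supremum is at most $4j(2a+3\epsilon_1)\le j\log2$, and so $\|\mathbf c_j\|\le2^{-j}$.

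Thus $\sum\|\mathbf c_j\|^2\le1+Ca^2$. The left side of (15) is at most $C'(|g|^4+\eta^2)$, with $C'$ absolute. This proves (15) for $|g|^2\le c_2:=\min\{1/50,1/(2C')\}$.

Suppose now that $|g|^2>c_2$. Monomials are orthogonal on the ball $|h|^2\le8D$. Uniformly for $j\le D$, this ball carries a fraction $1-o(1)$ of the squared Fock norm of $(\xi\xi')^j$. Hence
$$\sum_{j\le D}\|\mathbf c_j\|^2\le\frac{1+o(1)}{\pi^2}\int_{|h|^2\le8D}\|\mathbf f\|^2e^{-|h|^2}dh\le\frac{1+o(1)}{(1-2\epsilon_1)^2}\exp\Big(\frac{|g|^2}{1-2\epsilon_1}+2\epsilon_1|g|^2\Big).$$
For small $\epsilon_1$ and large $D$, this is at most $\exp((1+\epsilon/2)|g|^2)$. Take $C_0=\max\{C',1/c_2\}$. ∎

*Proof of Lemma 4.2.* Write $U=U_\lambda$. Comparing the maximizer with zero in (16) gives $|v|\le C|\nabla U(w)|\le C\sqrt{c_0N}$. Optimality gives $v_j=\nabla\chi(g_j)$ for $j\in A$. With (13) and (14), we obtain
$$\delta\le Cc_0,\qquad|z|^2\le CN\sqrt\delta,\qquad|v_j|\le2|g_j|,\qquad|g|^2\le CN\delta. \tag{26}$$

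*Step 1: reduction to two error terms.* For $k\in A$, put $h'=h-v_k=\xi\varphi_k+\xi'\varphi_{-k}$. Then
$$|h'|^2\le8\varsigma\le Cc_0N,\qquad|h'(t)|^2\le2|h'|^2/N.$$
Define
$$\mathcal R=U(z+h')-U(z)-\langle g,h'\rangle,\qquad d=\nabla U(z+h')-g.$$
Write a competitor for $B^\lambda_{A\setminus k}(w+h)$ as $v-v_k+u$, with $u\in\mathcal E_{A\setminus k}$. Set
$$\mathcal B_j(u_j)=\chi^*(v_j+u_j)-\chi^*(v_j)-\langle g_j,u_j\rangle\ge\frac{|u_j|^2}{2(1+\epsilon)},$$
and let $\varkappa=1-(1+\epsilon)\theta_2$. By (14) and the identity $\chi^*(v_k)-\langle g_k,v_k\rangle=-\chi(g_k)$, the value of the competitor is at most
$$B_A^\lambda(w)-\chi(g_k)+\langle g_k,h\rangle+\mathcal R+\sum_{j\in A\setminus k}\big[\langle d_j,u_j\rangle-\varkappa\mathcal B_j(u_j)\big].$$
The supremum of the $j$th bracket is
$$\varkappa\big[\chi(g_j+d_j/\varkappa)-\chi(g_j)-\langle v_j,d_j/\varkappa\rangle\big].$$
By the Hessian bound on $\chi$, the sum is at most
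$$\mathcal S=C\sum_j\min\{1,|g_j|^2+|d_j|^2\}\,|d_j|^2.$$

It remains to bound $\mathcal R+\mathcal S$. Along the segment from $z$ to $z+h'$, the cutoff in front of $\Theta$ equals one. The Hessians of the single-site terms at $a$ are $O(|a|)$, and the Hessian of $\Theta$ at $z'$ is $O(|z'|^2/N)$. Hence
$$|\mathcal R|\le C\frac{|z|+|h'|}{\sqrt N}|h'|^2,\qquad|d|^2\le C\frac{|z|^2+|h'|^2}N|h'|^2.$$
This gives the bound $Cc_0^{1/4}\varsigma$ for every $k$. It also settles the case $m\le2$, where $\eta\ge1$. Assume from now on that $m\ge3$ and $3k\ne N$.

*Step 2: the term $\mathcal R$.* Let $q(a)=\kappa_3a+\frac12\kappa_4a^2\mathbf 1_{|a|\le1}$. For $a\in\mathbb C$ and $|b|\le1$,
$$\begin{aligned}V_0(a+b)-V_0(a)-\langle\nabla V_0(a),b\rangle={}&\mathrm{Re}\big[\tfrac12q(a)b^2+\tfrac16\kappa_3b^3\big]\\&+O\big(\min\{|a|^3,|a|\}|b|^2+|a||b|^3+|b|^4\big).\end{aligned}$$
Near zero this is Taylor's formula for $\log\psi$. Elsewhere it follows from boundedness of the Hessian.

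Put $a=z(t)$, $b=h'(t)$ and sum over $t$. Since $3k\ne N$, we have $\sum_th'(t)^3=0$. The remainders sum to at most
$$C\big(\delta^{3/4}|h'|^2+\delta^{1/4}N^{-1/2}|h'|^3+N^{-1}|h'|^4\big).$$

Since $z\in\mathcal E$, we have $\sum_tz(t)=0$. The coefficient of $\xi\xi'$ in $\frac12\sum_tq(z(t))h'(t)^2$ is therefore $\kappa_4\,z\cdot z/(2N)+O(\delta)$. On the other hand,
$$\Theta(z+h')-\Theta(z)-\Theta'(z)h'=\frac{\kappa_4\,z\cdot z}{2N}\xi\xi'+O\Big(\frac{|z_k|^2|h'|^2+|h'|^4}N\Big).$$
The two leading terms cancel in $\mathcal R$. Moreover, $|z_k|^2=|v_k|^2\le CN\delta$.

Let $o_k$ be the sum of the moduli of the coefficients of $\xi^2$ and $\xi'^2$. Up to a constant factor, these are normalized Fourier coefficients of $q(z(t))$ at $\pm2k$. Bessel's inequality gives
$$\sum_ko_k^2\le C|z|^2/N\le C\sqrt\delta. \tag{27}$$

Finally, $\lambda\Gamma$ contributes at most $C\beta(\sqrt\delta|h'|^2+|h'|^4/N)$. For small $c_0$ we have $\delta^{1/4}\le\beta$. Applying the arithmetic–geometric mean inequality to the cubic remainder, we get
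$$\mathcal R\le C(\beta\sqrt\delta+o_k)|h'|^2+\frac{C|h'|^4}{\beta N}. \tag{28}$$

*Step 3: the term $\mathcal S$.* Write $d=d^0+d^1$, where $d^0(t)=\kappa_3\overline{z(t)h'(t)}$. The single-site part of $d^1(t)$ is bounded by
$$C\big(\min\{|z(t)|^2,|z(t)|\}+|h'(t)|\big)|h'(t)|.$$
The part due to $\Theta$ has norm at most $C(|z|^2+|h'|^2)|h'|/N$. Hence
$$|d^1|^2\le C(\delta|h'|^2+|h'|^4/N).$$

For $j$ modulo $N$, put $b_j=(|\hat z_j|^2+|\hat z_{-j}|^2)/N$. Multiplication by $h'$ shifts frequencies by $\pm k$, so
$$|d_j^0|^2\le C(b_{j+k}+b_{j-k})|h'|^2.$$
By (26),
$$\sum_jb_j\le C\sqrt\delta,\qquad\sum_jb_j^2\le\frac2{N^2}\sum_j|w_j|^4+C\delta^2. \tag{29}$$
Set $t_k=\sum_j\min\{1,|g_j|^2\}(b_{j+k}+b_{j-k})$. Then
$$t_k\le C\sqrt\delta,\qquad\sum_kt_k\le CN\delta^{3/2}. \tag{30}$$
Separating the indices according to whether $|d_j^0|\ge|d_j^1|$ gives
$$\mathcal S\le C(\delta+t_k)|h'|^2+C\Big(\sum_jb_j^2+\frac1N\Big)|h'|^4. \tag{31}$$

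*Step 4: choice of $k$.* By (27), (30) and Markov's inequality, at least half of the indices $k\in A$ satisfy both
$$o_k^2\le C\sqrt\delta/m,\qquad t_k\le CN\delta^{3/2}/m.$$
Choose such an index with $3k\ne N$. Then
$$o_k^2\le C\Big(\beta^2\delta+\frac1{\beta^2m^2}\Big).$$
If $m>\beta^2N$, then $t_k\le\beta\sqrt\delta$ for small $c_0$. Otherwise, use $t_k\le C\sqrt\delta$. Substituting these bounds and (29) into (28) and (31) proves (17) with (18). ∎

## References

[1] A. Ferrante, C. Masiero, M. Pavon. Time and spectral domain relative entropy: A new approach to multivariate spectral estimation. *IEEE Trans. Automat. Control* 57, 2012. arXiv:1103.5602.

[2] C. I. Byrnes, T. T. Georgiou, A. Lindquist. A new approach to spectral estimation: A tunable high-resolution spectral estimator. *IEEE Trans. Signal Process.* 48, 2000.

[3] P. Whittle. Estimation and information in stationary time series. *Ark. Mat.* 2, 1953.

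[4] N. Choudhuri, S. Ghosal, A. Roy. Contiguity of the Whittle measure for a Gaussian time series. *Biometrika* 91, 2004.

[5] G. K. Golubev, M. Nussbaum, H. H. Zhou. Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.* 38, 2010.

[6] Y. Tang, C. Kirch, J. E. Lee, R. Meyer. Posterior consistency for the spectral density of non-Gaussian stationary time series. arXiv:2103.01357.

[7] D. Freedman, D. Lane. The empirical distribution of Fourier coefficients. *Ann. Statist.* 8, 1980.

[8] R. A. Davis, T. Mikosch. The maximum of the periodogram of a non-Gaussian sequence. *Ann. Probab.* 27, 1999.

[9] G. Fay, P. Soulier. The periodogram of an i.i.d. sequence. *Stochastic Process. Appl.* 92, 2001.

[10] V. Elser, S. Eisebitt. Uniqueness transition in noisy phase retrieval. arXiv:1009.4693.

[11] A. Maillard, B. Loureiro, F. Krzakala, L. Zdeborová. Phase retrieval in high dimensions: Statistical and computational phase transitions. arXiv:2006.05228.

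[12] S. G. Bobkov, G. P. Chistyakov, F. Götze. Rényi divergence and the central limit theorem. *Ann. Probab.* 47, 2019.

[13] D. Kunisky, A. S. Wein, A. S. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[14] J.-T. Hsieh, D. M. Kane, P. K. Kothari, J. Li, S. Mohanty, S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850.

[15] M. Aizenman, J. L. Lebowitz, D. Ruelle. Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.* 112, 1987.

[16] E. Friedgut. Sharp thresholds of graph properties, and the $k$-SAT problem. *J. Amer. Math. Soc.* 12, 1999.

[17] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[18] J. B. Epperson. The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. *J. Funct. Anal.* 87, 1989.

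[19] M. Mendel, A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS* 119, 2014.

[20] S. Boucheron, O. Bousquet, G. Lugosi, P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.* 33, 2005.

[21] I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012, Chapters 5 and 6.
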